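# How much of a heavy tail do tail $L^p$-medians determine? Counterexamples and an efficiency bound for $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Median Shortfall and the Conditional Tail Expectation, as functions of the level, each determine the right tail of a distribution. The tail $L^p$-medians of Gardes, Girard and Stupfler interpolate between them, and we show that they lose this property. For $p\in(1,2)$, every sufficiently smooth heavy-tailed distribution with tail index $\gamma<1/(p-1)$ shares its tail $L^p$-medians at all high levels with a family of other tails having arbitrarily many parameters. For each $\gamma\in(0,1)$ and all $p<2$ close enough to 2, some distribution outside every max-domain of attraction has exactly the tail $L^p$-medians of the Pareto law. For $p$ close enough to 1, depending on $\gamma$, regular variation of the tail $L^p$-median does force that of the tail. Finally, for $\gamma<1/[2(p-1)]$ and under a second-order condition with negligible bias, we compute the infimum of the asymptotic variances of tail index estimators that are linear in the logarithms of empirical tail $L^p$-medians. It exceeds the variance of the Hill estimator.

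**Keywords:** efficiency bound, heavy-tailed distribution, identifiability, regular variation, tail $L^p$-median, Tauberian theorem.

## 1 Introduction

A risk measure at one level is a coarse summary of a loss distribution. When it is reported at every high level, one expects it to describe the tail completely. This is true of the Value-at-Risk, the Median Shortfall (MS) and the Conditional Tail Expectation (CTE), and a heavy-tailed model with finite mean can be specified through any of them.

Gardes *et al.* (2020) joined MS and CTE by a continuum of risk measures, the tail $L^p$-medians $m_p(\alpha)$, $1\le p\le2$. They proved that, for a heavy tail, $m_p(\alpha)$ is asymptotically proportional to the quantile $q(\alpha)$. It is therefore regularly varying, which is what allows them to extrapolate it. We ask how far these results can be strengthened. Does $\alpha\mapsto m_p(\alpha)$ determine the tail? Is a heavy tail necessary for its regular variation? Can the extrapolation be carried out efficiently from tail $L^p$-medians alone?

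For every $p\in(1,2)$, the first answer is negative at every sufficiently smooth heavy tail with $\gamma<1/(p-1)$. For a given $\gamma\in(0,1)$, the second answer is positive for $p$ near 1, negative for all $p<2$ near 2, and positive again at $p=2$. For the third question we find the exact efficiency loss of log-linear tail index estimators, when $\gamma<1/[2(p-1)]$ and the bias is negligible.

We know of no earlier results on these questions for $1<p<2$. The closest work concerns inverse problems for *linear* transformations of regularly varying tails. There, zeros of a Mellin transform produce log-periodic counterexamples: see Chapter 4 of Bingham *et al.* (1987), Jacobsen *et al.* (2009) and Damek *et al.* (2014). We borrow that idea. Our problem is nonlinear, because the threshold $q(\alpha)$ is unknown, and it is the nonlinearity that gives counterexamples on a whole interval of values of $p$. We obtain them by a Lyapunov–Schmidt reduction of the kind used for Hopf bifurcation in delay equations (Hale & Verduyn Lunel, 1993). Gupta & Langford (1984) showed that the median residual life does not determine a distribution. That function is indexed by the threshold, whereas its analogue indexed by the level, MS, does determine the tail.

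Section 2 introduces a Laplace transform that governs all three questions. Section 3 treats the first two and Section 4 the third. Auxiliary results and proofs are in Appendices A and B.

## 2 Definition and first properties

Let $X$ have a continuous distribution function $F$, survival function $\overline F$ and quantile function $q$. Put
$$r=p-1,\qquad \psi(x)=\operatorname{sign}(x)|x|^r,\qquad Q(s)=q(1-s),$$
and assume $\mathbb E X_+^r<\infty$. The tail $L^p$-median $m_p(\alpha)$ minimises $m\mapsto\mathbb E(|X-m|^p-|X|^p\mid X>q(\alpha))$. For $p>1$, $M(s):=m_p(1-s)$ is thus the unique root $x$ of
$$\int_0^s\psi(Q(t)-x)\,dt=0,\tag{1}$$
and $M(s)>Q(s)$.

Condition $\mathcal C_1(\gamma)$ means that $U(t)=q(1-1/t)$ is regularly varying with index $\gamma>0$. Write $a=1/\gamma$ and suppose $a>r$. The Pareto law $Q(s)=s^{-\gamma}$ has $M(s)=cs^{-\gamma}$ for a constant $c>1$, denoted by $1/\kappa(p,\gamma)$ in Gardes *et al.* (2020). Their Proposition 2 states that $m_p(\alpha)/q(\alpha)\to c$ as $\alpha\to1^-$ under $\mathcal C_1(\gamma)$. Hence
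$$\mathcal C_1(\gamma)\ \Longrightarrow\ t\mapsto m_p(1-1/t)\text{ is regularly varying with index }\gamma.\tag{2}$$

For $p=1$ we have $M(s)=Q(s/2)$, and for $p=2$ we have $sM(s)=\int_0^sQ$. In both cases $M$ determines $Q$ near 0 and (2) is an equivalence. For $p=2$ the equivalence is the monotone density theorem.

From now on $1<p<2$. Linearising (1) at the Pareto law leads to
$$K(z)=e^z|e^z-c|^{r-1},\qquad D(\zeta)=\int_0^\infty K(z)e^{-\zeta z}\,dz\quad(\operatorname{Re}\zeta>r).$$

**Proposition 1.** *If $1<p<2$ and $0<\gamma<1/(p-1)$, then $D$ has zeros with arbitrarily large real part. None of its zeros is real.*

Informally, the zeros come from cancellation between the endpoint $z=0$ and the singularity of $K$ at $L:=\log c$. Only the singularity survives as $p\to1$. At $p=2$ only the endpoint remains, and $D(\zeta)=1/(\zeta-1)$.

## 3 Recovering a tail from its tail $L^p$-medians

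### 3.1 Exact recovery: failure at every smooth heavy tail

We use the following strengthening of $\mathcal C_1(\gamma)$, which holds for the Pareto, Burr, Fréchet and Student distributions.

$\mathcal S(\gamma)$: Near $+\infty$, the function $\ell(v)=-\log\overline F(e^v)$ is $C^3$, $\ell''$ and $\ell'''$ are bounded, and $\ell'(v)\to1/\gamma$.

**Theorem 1.** *Let $1<p<2$ and let $F$ satisfy $\mathcal S(\gamma)$ with $0<\gamma<1/(p-1)$. Fix an integer $d\ge1$ and $B>0$. There are $\alpha_0<1$ and a continuous family of continuous distribution functions $F_\theta$, indexed by a ball around $0\in\mathbb R^d$, such that $F_0=F$ and:*

*(i) all the $F_\theta$ have the same tail $L^p$-median at every level $\alpha\in[\alpha_0,1)$;*

*(ii) if $\theta\ne\theta'$, then $q_\theta-q_{\theta'}$ takes both signs in every left neighbourhood of 1;*

*(iii) $F_\theta$ has a positive continuous density near $+\infty$, and $\overline F_\theta(x)/\overline F(x)=1+O(x^{-B})$.*

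*If $F$ is the Pareto law, the family can be chosen so that (i) holds for all $\alpha\in(0,1)$.*

Tail $L^p$-medians are monotonic for stochastic dominance (Gardes *et al.*, 2020, Proposition 1). Theorem 1 rules out a converse at high levels: the curves can coincide while the quantile functions cross infinitely often.

### 3.2 Asymptotic recovery: the answer depends on $p$

The tails in Theorem 1 are asymptotically equivalent, so a converse to (2) is still conceivable. It fails just below $p=2$.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is $p_2(\gamma)\in(1,2)$ with the following property. For every $p\in(p_2(\gamma),2)$ there is a nonconstant periodic $C^1$ function $h$ such that*
$$\overline F(x)=\min\{1,\ x^{-1/\gamma}(1+h(\log x))\},\qquad x>0,$$
*is a survival function and*
$$m_p(\alpha)=c\,(1-\alpha)^{-\gamma}\quad\text{for all }\alpha\in(0,1).$$
*This distribution belongs to no max-domain of attraction, and none of $q/m_p$, $\mathrm{MS}/m_p$ and $\mathrm{CTE}/m_p$ has a limit as $\alpha\to1^-$.*

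For this law the extrapolation relation $m_p(\beta)/m_p(\alpha)=[(1-\beta)/(1-\alpha)]^{-\gamma}$ is exact, although the proportionality between $m_p$ and $q$ from which it was derived is false. No such example exists near $p=1$.

**Theorem 3.** *For each $\gamma>0$ there is $p_1(\gamma)\in(1,\min\{2,1+1/\gamma\})$ such that, for $1<p<p_1(\gamma)$, implication (2) is an equivalence among continuous distributions with $\mathbb EX_+^{p-1}<\infty$.*

Theorem 3 needs no smoothness assumption. We do not determine what happens between $p_1(\gamma)$ and $p_2(\gamma)$. The oscillation constructed for Theorem 2 is extremely small, and we have not tried to maximise it. The next section exhibits a loss of information which need not be small.

## 4 Estimation from tail $L^p$-medians: a sharp variance bound

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$. Let $k=k_n\to\infty$ be integers with $k/n\to0$. The direct estimator $\widehat m_p(1-sk/n)$ of Gardes *et al.* (2020) is the empirical $L^p$-median of the $\lfloor sk\rfloor$ largest observations. For fixed $s_1,\dots,s_J\in(0,1]$ and real weights $w_j$, consider
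$$\widehat\gamma_n=\sum_{j=1}^Jw_j\log\widehat m_p(1-s_jk/n),\qquad \sum_jw_j=0,\quad\sum_jw_j\log(1/s_j)=1.\tag{3}$$
Estimators that combine quantiles at many levels in this spirit are studied by Segers (2005).

We assume the usual condition $\mathcal C_2(\gamma,\rho,A)$: for some $\rho\le0$ and some $A(t)\to0$ of constant sign,
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\int_1^xy^{\rho-1}dy\qquad(x>0).$$

**Theorem 4.** *Let $1<p<2$. Assume $\mathcal C_2(\gamma,\rho,A)$ with $0<\gamma<1/[2(p-1)]$, and $\sqrt kA(n/k)\to0$. For each estimator (3), $\sqrt k(\widehat\gamma_n-\gamma)$ has a centred Gaussian limit. The infimum of its variance over all $J$, levels and weights is*
$$\frac{\gamma^2}{I(p,\gamma)},\qquad I(p,\gamma)=\prod_{D(\zeta)=0,\ \operatorname{Re}\zeta>1/(2\gamma)}\left|1-\frac1{\gamma\zeta}\right|^2,$$
*where zeros are counted with multiplicity. Moreover $0<I(p,\gamma)<1$, and $I(p,\gamma)\to1/2$ as $p\to1^+$.*

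The Hill estimator with the same $k$ has asymptotic variance $\gamma^2$. Within the class (3), arbitrarily many tail $L^p$-medians are therefore worth only $I(p,\gamma)k$ top observations.

The bound carries over to extrapolation. Suppose also that $\rho<0$, that $n(1-\beta_n)$ has a finite limit, and that $v_n=\sqrt k/\log(k/[n(1-\beta_n)])\to\infty$. By Theorem 3(i) of Gardes *et al.* (2020), $v_n$ times the relative error of their extrapolated direct estimator of $m_p(\beta_n)$ has the same limit as $\sqrt k(\widehat\gamma_n-\gamma)$.

## Appendix A. Auxiliary results

The letter $C$ denotes positive constants, and $x\wedge y=\min(x,y)$.

**Lemma 1.** *Let $Q\ge0$ be nonincreasing on $(0,s]$ with $Q^r$ integrable, and let $S(v)\wedge s=\operatorname{Leb}\{t\in(0,s]:Q(t)>e^v\}$. Then $x=ce^u$ solves (1) if and only if*
$$\int_{\mathbb R}K(z)\,[S(u+z)\wedge s]\,dz=sc^r/r.\tag{4}$$

*Proof.* Insert $\psi(y-x)=-x^r+r\int_0^y|w-x|^{r-1}dw$ in (1), apply Fubini's theorem and put $w=e^{u+z}$. ∎

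The lemma applies to $S(v)=\overline F(e^v)$ when $Q(s)\geq0$. It also shows that (4) holds for $S(v)=e^{-av}$, $s=e^{-au}$ and every real $u$.

**Lemma 2.**

*(i) For fixed $r$, $\gamma$ and $b>r$, $|\omega|^r|D(b-i\omega)|$ has a positive finite limit as $|\omega|\to\infty$.*

*(ii) Fix $\gamma<1$ and let $\mu=2\Gamma(r)\cos(\pi r/2)c^{r-a}/K(0)$. Uniformly in $r\in[1/2,1)$ and $\omega\ge1$,*
$$i\omega D(a-i\omega)/K(0)=-1+i\mu\,\omega^{1-r}e^{i\omega L}+O(\omega^{-1/2}).$$

*(iii) Fix $\gamma,b>0$. Uniformly in small $r$ and real $\omega$,*
$$C^{-1}(1+|\omega|)^{-r}\le r|D(b-i\omega)|\le C,\qquad r|D'(b-i\omega)|\le C.$$
*For each $\omega$, $r|D(b-i\omega)|\to2^{1-\gamma b}$ as $r\to0$.*

*Proof.* By dominated convergence and strict monotonicity in (1), $c$ is continuous in $r\in[0,a)$, with value $2^\gamma$ at $r=0$. Hence $L$ stays in a compact subset of $(0,\infty)$ in (ii) and (iii).

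Put $x=z-L$ and define $j$ by
$$K(z)e^{-bz}\mathbf 1_{\{z>0\}}=c^{r-b}|x|^{r-1}e^{-|x|}+j(z).$$
With $\widehat j(\omega)=\int j(z)e^{i\omega z}dz$, this gives
$$D(b-i\omega)=2\Gamma(r)c^{r-b}e^{i\omega L}\,\frac{\cos(r\arctan\omega)}{(1+\omega^2)^{r/2}}+\widehat j(\omega).\tag{5}$$
The function $j$ jumps by $K(0)$ at $z=0$. On each side of $x=0$ it is $|x|^r$ times a smooth function. Elsewhere it is smooth, and it decays exponentially together with its derivatives. Its $L^1$ norm and total variation are therefore bounded, uniformly in each of the three regimes. Thus $|\widehat j(\omega)|\le C/(1+|\omega|)$.

This proves (i). It also proves (iii), because $r\Gamma(r)\to1$ and $r\int_0^\infty zK(z)e^{-bz}dz\le C$.

For (ii), integration by parts gives $i\omega\widehat j(\omega)=-K(0)-\int j'(z)e^{i\omega z}dz$, where $j'$ is the pointwise derivative. Near $x=0$ we have $|j'|\le C|x|^{-1/2}$ and $|j''|\le C|x|^{-3/2}$. Split the last integral at $|x|=1/\omega$ and integrate by parts on the outer region. This bounds it by $C\omega^{-1/2}$, and (5) gives (ii). ∎

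### The equation for a perturbed tail

We perturb $S_0=e^{-\ell}$ into $S=S_0+g$ in two settings.

* **Setting (a).** $S_0(v)=\overline F(e^v)$ with $F$ satisfying $\mathcal S(\gamma)$, and $g$ vanishes on $(-\infty,T]$ for a large $T$. For a fixed $b>a$, we put $\|g\|_0^2=\int e^{2bu}g(u)^2du$.
* **Setting (b).** $S_0(v)=e^{-av}$ on $\mathbb R$, and $e^{au}g(u)$ is periodic. Here $\|g\|_0^2$ is the mean of $e^{2au}g(u)^2$ over a period, and $T=-\infty$.

In both settings, $\|g\|_j=\sum_{i\le j}\|g^{(i)}\|_0$.

We first locate the unperturbed threshold. For $S_0$ and $s=S_0(u+\lambda)$, equation (4) reads
$$\Phi(u,\lambda):=\int_{-\infty}^\lambda K(z)\,dz+\int_\lambda^\infty K(z)e^{\ell(u+\lambda)-\ell(u+z)}dz=c^r/r.$$
In (b) the solution is $\lambda(u)=0$. In (a), take $u$ large and $|\lambda|\le L/2$. Since eventually $\ell'\ge(a+r)/2$, the function $\Phi$ is $C^3$ with bounded derivatives, and $\Phi(u,0)\to c^r/r$. Also $\partial_\lambda\Phi$ equals $\ell'(u+\lambda)$ times the second integral, so it is bounded away from 0. The implicit function theorem gives a solution $\lambda(u)\to0$ with three bounded continuous derivatives. It follows that $\lambda'(u)\to0$ as well. Set
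$$y_0(u)=u+\lambda(u),\qquad s(u)=S_0(y_0(u)).$$

Call $g$ *admissible* if $\|g\|_2<\infty$ and $h=g/S_0$ satisfies $\sup(|h|+|h'|)\le\delta_0$. We take $\delta_0$ small, and $T$ large in (a). Then $-(\log S)'\in[a/2,2a]$ on $(T-3,\infty)$. For $u\ge T-1$ there is a unique $y=y(u)$ with $S(y)=s(u)$, and
$$|y-y_0|\le C\sup|h|,\qquad |y-u|,\ |\lambda|\le(1\wedge L)/2.$$
Subtract (4) for $S_0$ from (4) for $S$. The two tails have the same tail $L^p$-median $ce^u$ at tail probability $s(u)$ if and only if
$$\mathcal Kg(u)=P(g)(u),\tag{6}$$
where
$$\mathcal Kg(u)=\int_0^\infty K(z)g(u+z)\,dz,$$
$$P(g)(u)=\int_u^{y}K(v-u)g(v)\,dv+\int_{y_0}^{y}K(v-u)[S_0(v)-s(u)]\,dv.\tag{7}$$
In (a), $P(g)$ vanishes near $T-1$ and we extend it by zero to the left. Note that $P(0)=0$. The derivative of (7) with respect to a free upper limit $y$ is $K(y-u)[S(y)-s(u)]$. Thus $y(u)$ *maximises* (7).

**Lemma 3.** *Let $g,g_1,g_2$ be admissible and put $\delta=\sup_{u\ge T-1}|\lambda|+\sup|h_1|+\sup|h_2|$. Then*
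$$\|P(g_1)-P(g_2)\|_0\le C\delta\|g_1-g_2\|_0,\qquad\|P(g_1)-P(g_2)\|_1\le C\|g_1-g_2\|_0,$$
$$\|P(g)\|_3\le C\|g\|_2.$$
*In (a), $C$ and $\delta_0$ do not depend on $T$. In (b) with $\gamma<1$, they depend neither on the period nor on $r\in[1/2,1)$.*

*Proof.* Write $f=g_1-g_2$. The maximising property gives
$$|P(g_1)-P(g_2)|(u)\le C\int_{|z|\le C\delta}|f(u+z)|\,dz,$$
and Minkowski's inequality proves the first bound.

Put $\Delta=y-y_0$, $\phi=\log(1+h)$ and $G=|g|+|g'|+|g''|$. The identity $\ell(y)-\ell(y_0)=\phi(y)$ yields
$$[\ell'(y)-\phi'(y)]\Delta'=y_0'\,[\phi'(y)-\ell'(y)+\ell'(y_0)].$$
Hence $|\Delta|+|\Delta'|\le C(|h|+|h'|)(y)$, and we may assume $1/2\le y'\le2$. Composition with $y$ is then a bounded operator for $\|\cdot\|_0$. Differentiating once more and using the bounds on $\ell''$, $\ell'''$ and $\lambda''$, we obtain
$$S_0(u)\,(|\Delta|+|\Delta'|+|\Delta''|)(u)\le C\,G(y(u))\quad\text{a.e.}\tag{8}$$

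When (7) is differentiated, the terms containing $y'$ cancel:
$$P(g)'(u)=-K(0)g(u)-\int_0^{\lambda+\Delta}K'(z)g(u+z)\,dz-\int_0^\Delta\Theta(u,z)\,dz,\tag{9}$$
where
$$\Theta(u,z)=K'(\lambda+z)[S_0(y_0+z)-s(u)]+K(\lambda+z)s'(u).$$
All arguments of $K$ here stay away from $L$. So $\Theta$ and its partial derivatives of order at most two are $O(S_0(u))$.

The thresholds $y_1,y_2$ for $g_1,g_2$ satisfy $S_2(y_2)-S_2(y_1)=f(y_1)$. Therefore $S_0(u)|y_1-y_2|\le C|f(y_1)|$, and (9) gives
$$|P(g_1)'-P(g_2)'|(u)\le C\Big(|f(u)|+|f(y_1(u))|+\int_{-1}^1|f(u+z)|\,dz\Big).$$
This proves the second bound.

Finally, differentiate each integral in (9) twice, using
$$\Big(\int_0^{\beta(u)}\varphi(u,z)\,dz\Big)''=\int_0^\beta\varphi_{uu}\,dz+\big[2\varphi_u\beta'+\varphi_z\beta'^2+\varphi\beta''\big]_{z=\beta}.$$
By (8), the boundedness of $\Delta'$ and the inequality $|g|\le\delta_0S_0$,
$$|P(g)''|+|P(g)'''|\le C\Big(G(u)+G(y(u))+\int_{-1}^1G(u+z)\,dz\Big)\quad\text{a.e.}$$
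This proves the third bound. ∎

## Appendix B. Proofs of the main results

### Proof of Proposition 1

Since $K>0$, there is no real zero. Suppose that $D$ has no zero in $\operatorname{Re}\zeta\ge b$, for some $b>r$. Then $V=\log(D(b)/|D|)$ is nonnegative and harmonic in this half-plane, and continuous up to its boundary. By the Herglotz representation, $V$ is the Poisson integral of its boundary values plus $\beta(\operatorname{Re}\zeta-b)$, for some $\beta\ge0$.

By Lemma 2(i) the boundary values are $r\log|\zeta|+O(1)$. Hence $V(\xi)=\beta\xi+r\log\xi+O(1)$ for real $\xi\to\infty$. However, $D(\xi)\sim K(0)/\xi$, so $V(\xi)=\log\xi+O(1)$. Since $r<1$, no $\beta$ is compatible with both estimates. ∎

### Proof of Theorem 1

*Step 1: construction.* Work in setting (a). Choose $b>a+B$ so that $D$ has no zero on $\operatorname{Re}\zeta=b$. By Proposition 1 and conjugate symmetry, there are distinct zeros $\zeta_1,\dots,\zeta_d$ with real parts above $b$ and positive imaginary parts. Then
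$$f_\theta(u)=\sum_j\theta_j\operatorname{Re}e^{-\zeta_j(u-T)}$$
satisfies $\mathcal Kf_\theta=0$. Let $\chi_T=\chi(\cdot-T)$, where $\chi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. By linear independence, there is $C_1\ge1$, independent of $T$, such that
$$\|\chi_Tf_\theta\|_0\le C_1e^{bT}|\theta|,\qquad\|\mathbf 1_{[T+2,\infty)}f_\theta\|_0\ge C_1^{-1}e^{bT}|\theta|.\tag{10}$$

After conjugation by $e^{bu}$, the operator $\mathcal K$ is the Fourier multiplier $D(b-i\omega)$. Its reciprocal is $O((1+|\omega|)^r)$ by Lemma 2(i). Since $r<1$, Plancherel's theorem gives, for every $\epsilon>0$,
$$\|\mathcal K^{-1}f\|_j\le\epsilon\|f\|_{j+1}+C_\epsilon\|f\|_0,\qquad j=0,2.$$

Let $\mathcal B$ consist of the real functions $g$ that vanish on $(-\infty,T]$ and satisfy $\|g\|_2\le\varrho$. This set is complete for $\|\cdot\|_0$. By Sobolev's inequality, its elements satisfy $|g|+|g'|\le C\varrho e^{-bu}$, so they are admissible when $\varrho$ is small.

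Put $N(g)=\chi_T\mathcal K^{-1}P(g)$ and $\nu=1/(4C_1^2)$. Choose $\epsilon$ small, then $T$ large, then $\varrho$ small. Lemma 3 gives, on $\mathcal B$,
$$\|N(g)\|_2\le\nu\|g\|_2,\qquad\|N(g_1)-N(g_2)\|_0\le\nu\|g_1-g_2\|_0.$$
For small $\theta$, the map $g\mapsto\chi_Tf_\theta+N(g)$ is therefore a contraction of $\mathcal B$. Its fixed point $g_\theta$ satisfies $g_0=0$ and
$$\|g_\theta-g_{\theta'}\|_0\le2C_1e^{bT}|\theta-\theta'|.\tag{11}$$
By interpolation, $g_\theta$ is also continuous in $\theta$ for the uniform norm.

The value $\mathcal Kg(u)$ depends only on $g$ restricted to $[u,\infty)$. Hence $g_\theta$ solves (6) for $u\ge T+1$. The laws defined by $\overline F_\theta(x)=\overline F(x)+g_\theta(\log x)$ for $x>e^T$, and by $F_\theta=F$ elsewhere, satisfy (iii). They satisfy (i) with $1-\alpha_0=s_0:=s(T+1)$.

*Step 2: the tails cross infinitely often.* Let $\theta\ne\theta'$. By (10) and (11),
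$$\|\mathbf 1_{[T+2,\infty)}(g_\theta-g_{\theta'})\|_0\ge(C_1^{-1}-2\nu C_1)e^{bT}|\theta-\theta'|>0.$$
So the continuous functions $Q_\theta$ and $Q_{\theta'}$ differ somewhere in $(0,s_0)$.

Suppose that $Q_\theta\ge Q_{\theta'}$ near 0. Since $\psi$ is strictly increasing, (1) forces equality near 0. Let $(0,s_1]$ be the maximal initial interval of equality, so that $s_1<s_0$. For $s$ slightly above $s_1$,
$$\int_{s_1}^s\big[\psi(Q_\theta(t)-M(s))-\psi(Q_{\theta'}(t)-M(s))\big]dt=0.$$
The arguments of $\psi$ lie in a compact subset of $(-\infty,0)$. The function $M$ is $C^1$, because $M(s(u))=ce^u$ and $s'<0$. Differentiation in $s$ gives
$$|Q_\theta-Q_{\theta'}|(s)\le C\int_{s_1}^s|Q_\theta-Q_{\theta'}|.$$
Gronwall's lemma now contradicts the maximality of $s_1$. By symmetry, (ii) follows.

In the Pareto case, replace $Q_\theta(s)$ by $s_0^\gamma Q_\theta(s_0s)$. The tail $L^p$-median then equals $cs^{-\gamma}$ for all $s\in(0,1)$. ∎

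### Proof of Theorem 2

Let $\eta=2-p\to0^+$. Constants in this proof depend only on $\gamma$.

*Step 1: rescaling.* In setting (b), take $h(u)=a\tau^{-1}H(\tau u)$, where $\tau\ge1$ and $H$ is real and $2\pi$-periodic. Write $H_n$ for its Fourier coefficients and $|H|_j^2=\sum_n(1+n^2)^j|H_n|^2$. Define $\Pi(H)$ by
$$\Pi(H)(\tau u)=\frac{\tau^2e^{au}}{aK(0)}P(g)(u).$$
Equation (6) becomes
$$d_nH_n=\Pi(H)_n\quad(n\in\mathbb Z),\qquad d_n=\tau D(a-in\tau)/K(0).\tag{12}$$
For small $\varepsilon$ and $|H|_2,|\widetilde H|_2\le3\varepsilon$, Lemma 3 gives
$$\begin{gathered}|\Pi(H)-\Pi(\widetilde H)|_0\le C\varepsilon|H-\widetilde H|_0,\qquad|\Pi(H)-\Pi(\widetilde H)|_1\le C|H-\widetilde H|_0,\\ |\Pi(H)|_3\le C\varepsilon.\end{gathered}\tag{13}$$

By (7), $\Pi(H)(t)$ is the maximum over $|x|\le C\varepsilon$ of
$$\int_0^x\frac{K(z/\tau)e^{-az/\tau}}{K(0)}\Big[H(t+z)-\frac\tau a(e^{az/\tau}-1)\Big]dz.$$
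The integrand vanishes at the maximiser, so differentiation in $t$ gives $\Pi(H)'=O(\varepsilon^2)$. The Cauchy–Schwarz inequality gives $|H(t+z)-H(t)-zH'(t)|\le C\varepsilon|z|^{3/2}$. The integral therefore equals
$$xH(t)-\tfrac12x^2(1-H'(t))+O(\varepsilon^{7/2}+\varepsilon^3/\tau).$$
Maximising in $x$, we obtain, uniformly in $t$,
$$\Pi(H)=\tfrac12H^2+\tfrac16(H^3)'+O(\varepsilon^{7/2}+\varepsilon^3/\tau),\qquad|\Pi(H)|_1\le C\varepsilon^2.\tag{14}$$

*Step 2: choice of the frequency.* The constant $\mu$ of Lemma 2(ii) is of exact order $\eta$. Put $\tau_*=\mu^{-1/\eta}$ and $\varepsilon_*=\tau_*^{-1/8}$. Then
$$\varepsilon_*R^{1/\eta}\eta^{-m}\to0\quad\text{for all fixed }R,m>0.\tag{15}$$
Choose $\tau_0$ within $\pi/L$ of $\tau_*(1-\varepsilon_*^3)$ such that $\tau_0L+\pi/2\in2\pi\mathbb Z$. Let $\tau=\tau_0+\vartheta/L$, and let $(\vartheta,\varepsilon)$ range over the rectangle
$$|\vartheta|\le\varepsilon_*^{3/2},\qquad\varepsilon_*^2\le\varepsilon\le\varepsilon_*.$$
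Uniformly on this rectangle,
$$\Lambda:=\mu\tau^\eta=(\tau/\tau_*)^\eta=1-\eta\varepsilon_*^3(1+o(1)).$$
For $n\ge1$, Lemma 2(ii) gives $ind_n=-1+i\Lambda n^\eta e^{in\tau L}+O(\varepsilon_*^4)$. In particular,
$$id_1=-1+\Lambda e^{i\vartheta}+O(\varepsilon_*^4),\qquad 2id_2=-1-i2^\eta+O(\varepsilon_*).\tag{16}$$
We also have $d_{-n}=\overline{d_n}$ and $d_0\ge\tau/C$. For $|n|\ge2$, the inequality $|n|^\eta-1\ge\eta\log2$ and (15) give
$$|d_n|^{-1}\le\frac{2|n|}{|n|^\eta-1}\le\frac{C|n|}\eta.\tag{17}$$

*Step 3: the equations with $|n|\ne1$.* Let $\mathcal D$ be the Fourier multiplier equal to $1/d_n$ for $|n|\ne1$ and to 0 for $|n|=1$. Given $\nu>0$, put $R=1+2/\nu$ and split the frequencies at $|n|=R^{1/\eta}$. By (17),
$$|\mathcal Df|_j\le\nu|f|_{j+1}+C\eta^{-1}R^{3/\eta}|f|_0,\qquad j=0,2.$$
Fix $\nu$ small compared with the constants in (13). By (15), for small $\eta$ the map
$$W\mapsto\mathcal D\,\Pi(2\varepsilon\cos t+W)$$
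sends $\{W\text{ real}:W_{\pm1}=0,\ |W|_2\le\varepsilon\}$ into itself and is a contraction for $|\cdot|_0$. If $W$ is its fixed point, then $H=2\varepsilon\cos t+W$ solves (12) for all $|n|\ne1$.

The fixed point depends continuously on $(\vartheta,\varepsilon)$ in $C^1$. Indeed, the fixed points lie in a compact subset of $C^1$, each equation (12) passes to the limit, and the fixed point is unique.

*Step 4: the equations with $n=\pm1$.* By (14) and (17), $|W|_0\le C\varepsilon^2/\eta$. Hence $\Pi(H)_0=O(\varepsilon^2)$ and $\Pi(H)_2=\varepsilon^2/2+O(\varepsilon^3/\eta)$. With (16), this gives
$$W_0=O(\varepsilon^2/\tau),\qquad W_2=-\frac{i\varepsilon^2}{1+i2^\eta}+O(\varepsilon^2\varepsilon_*/\eta).$$
The coefficient of $e^{it}$ in $H^2/2$ is $\varepsilon(W_0+W_2)+O(|W|_0^2)$. In $(H^3)'/6$ it is $i\varepsilon^3/2+O(\varepsilon^2|W|_0)$. Thus (14) and (15) yield
$$\Pi(H)_1=i\sigma\varepsilon^3+O(\varepsilon^3\varepsilon_*^{1/2}),\qquad\sigma=\frac12-\frac1{1+i2^\eta}.$$
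Here $\sigma$ is bounded and
$$\operatorname{Re}\sigma=\frac{4^\eta-1}{2(4^\eta+1)}\ge\frac\eta C.$$

The two remaining equations are conjugate. They hold exactly when the continuous function $\Xi=id_1-i\Pi(H)_1/\varepsilon$ vanishes, and
$$\Xi(\vartheta,\varepsilon)=\Lambda e^{i\vartheta}-1+\sigma\varepsilon^2+O(\varepsilon_*^4+\varepsilon^2\varepsilon_*^{1/2}).$$
For small $\eta$, (15) determines its signs on the four sides of the rectangle:

* At $\vartheta=\pm\varepsilon_*^{3/2}$, $\operatorname{Im}\Xi=\Lambda\sin\vartheta+O(\varepsilon_*^2)$ has the sign of $\vartheta$.
* At $\varepsilon=\varepsilon_*^2$, $\operatorname{Re}\Xi\le\Lambda-1+O(\varepsilon_*^4)<0$.
* At $\varepsilon=\varepsilon_*$, $\operatorname{Re}\Xi=\varepsilon_*^2\operatorname{Re}\sigma+O(\varepsilon_*^{5/2})>0$.

By the Poincaré–Miranda theorem, $\Xi$ has a zero. The corresponding $H$ solves (12), and it is nonconstant because $H_1=\varepsilon>0$.

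*Step 5: conclusion.* The function $S(v)=e^{-av}(1+h(v))$ is positive and strictly decreasing. It satisfies (4) with $s=e^{-au}$ for every $u$. Truncating it at 1 does not affect (4) for $s<1$, so $M(s)=cs^{-\gamma}$.

Since $x^a\overline F(x)$ is eventually log-periodic and nonconstant, $\overline F$ is not regularly varying. The other max-domains of attraction are excluded because $\mathbb EX_+^{a+1}=\infty$.

Finally, $s^\gamma Q(s)$ and $s^\gamma Q(s/2)$ are log-periodic and nonconstant. The function $s^{\gamma-1}\int_0^sQ$ is log-periodic as well, and if it were constant, differentiation would make $s^\gamma Q(s)$ constant. None of the three ratios can therefore converge. ∎

### Proof of Theorem 3

Let $\mathcal E_r$ be the set of nonincreasing functions $Q$ on $(0,\infty)$ such that, for all $s>0$,
$$0\le Q(s)\le cs^{-\gamma},\qquad\int_0^s\psi(Q(t)-cs^{-\gamma})\,dt=0.$$

*Step 1: reduction to uniqueness in $\mathcal E_r$.* Suppose that $M(1/t)$ is regularly varying with index $\gamma<1/r$. Then $Q(s)\to\infty$ as $s\to0$. Given $s_n\to0$, put
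$$Q_n(t)=\frac{cQ(s_nt)}{M(s_n)}\le\frac{cM(s_nt)}{M(s_n)}\longrightarrow ct^{-\gamma}.$$
By Helly's theorem, every subsequence of $(Q_n)$ has a pointwise convergent subsequence. Potter's bounds, with an exponent in $(\gamma,1/r)$, justify dominated convergence in (1). Every limit thus belongs to $\mathcal E_r$. If $\mathcal E_r$ contains only $t^{-\gamma}$, then $Q_n(1)\to1$. Hence $Q\sim M/c$ and $\mathcal C_1(\gamma)$ holds.

*Step 2: localisation.* We show that
$$\sup_{Q\in\mathcal E_r}\ \sup_{s>0}|s^\gamma Q(s)-1|\to0\quad\text{as }r\to0.$$
By scale invariance, it suffices to prove $Q_n(1)\to1$ whenever $r_n\to0$ and $Q_n\in\mathcal E_{r_n}$. Let $Q_\infty$ be a pointwise subsequential limit. Fix $s$ and put $x=(s/2)^{-\gamma}$, the limit of $cs^{-\gamma}$.

The integrands defining $\mathcal E_{r_n}$ are dominated by $Ct^{-1/2}$ on $(0,s)$. They tend to $\operatorname{sign}(Q_\infty-x)$ where $Q_\infty\ne x$, and all their limit points lie in $[-1,1]$. By Fatou's lemma, both $\{t<s:Q_\infty(t)>x\}$ and $\{t<s:Q_\infty(t)<x\}$ have measure at most $s/2$. Hence $Q_\infty(t)=t^{-\gamma}$ at continuity points, and so everywhere.

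*Step 3: uniqueness.* Take $r$ small and $Q\in\mathcal E_r$. Constants below do not depend on $r$ or $Q$. With $S_0(v)=e^{-av}$, write
$$S(v)=\operatorname{Leb}\{Q>e^v\}=S_0(v)(1+h(v)),\qquad g=S-S_0.$$
By Step 2, $\delta=\sup|h|$ is small. Since $h$ need not be smooth, we argue directly instead of using Lemma 3. Put
$$E(v,s)=S(v)\wedge s-S_0(v)\wedge s=\int_0^s\big(\mathbf 1_{\{S(v)>t\}}-\mathbf 1_{\{S_0(v)>t\}}\big)dt.$$
Lemma 1 gives $\int K(v-u)E(v,e^{-au})\,dv=0$. Also $E(v,e^{-au})=g(v)\mathbf 1_{\{v>u\}}$ unless $|v-u|\le C\delta$. Let $K_0$ be $K$ times a fixed smooth cutoff, equal to 1 near 0 and supported in $|z|\le(\gamma\log2)/2$. Then
$$\mathcal Kg(u)=\int_u^\infty K_0(v-u)g(v)\,dv-\int_{\mathbb R}K_0(v-u)E(v,e^{-au})\,dv.$$
We have $|E(v,s)|\le|g(v)|\le\delta e^{-av}$. For each $t$, the two indicators defining $E$ differ on a set of $v$ of measure at most $C\delta$. The right-hand side is therefore locally Lipschitz, and it is bounded by $C\delta e^{-au}$ together with its derivative. Thus
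$$f(u):=e^{au}\mathcal Kg(u)=\int_0^\infty K(z)e^{-az}h(u+z)\,dz$$
is Lipschitz and satisfies $|f|+|f'|\le C\delta$ a.e.

Let $m(\omega)=[(1+i\omega)\,rD(a-i\omega)]^{-1}$. By Lemma 2(iii), $|m|+|m'|\le C(1+|\omega|)^{2r-1}$. For $r\le1/8$, both $m$ and $m'$ are thus bounded in $L^2$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $m(\omega)=\int\varphi(z)e^{i\omega z}dz$ with $\int|\varphi|\le C$.

The convolution of $r\varphi$ with $K(z)e^{-az}\mathbf 1_{\{z>0\}}$ has transform $1/(1+i\omega)$, so it equals $e^z\mathbf 1_{\{z<0\}}$. Consequently
$$r\int\varphi(z)f(u+z)\,dz=\int_{-\infty}^0e^zh(u+z)\,dz.$$
Applying $1+d/du$ gives $h(u)=r\int\varphi(z)(f+f')(u+z)\,dz$ a.e. As $h$ is right-continuous, $\delta\le Cr\delta$. For small $r$ this forces $\delta=0$, that is, $Q(t)=t^{-\gamma}$. ∎

### Proof of Theorem 4

*Step 1: the joint limit.* We use Theorem 2.4.8 of de Haan & Ferreira (2006). Under our assumptions it provides, on a suitable probability space, Brownian motions $W_n$ such that for each small $\epsilon>0$, uniformly in $t\in(0,1]$,
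$$Q_n(t):=\frac{X_{n-\lfloor kt\rfloor,n}}{U(n/k)}=t^{-\gamma}+\frac{\gamma t^{-\gamma-1}W_n(t)+o_{\mathbb P}(t^{-\gamma-1/2-\epsilon})}{\sqrt k}.$$
Take $\epsilon<1/2-\gamma r$, fix $s\in(0,1]$ and put $x=cs^{-\gamma}$. The last numerator is uniformly $O_{\mathbb P}(t^{-\gamma-1/2-\epsilon})$, and $t^{-\gamma-1/2-\epsilon}|t^{-\gamma}-x|^{r-1}$ is integrable on $(0,s)$. Since $|\psi(y+z)-\psi(y)|\le2|z||y|^{r-1}$, dominated convergence gives, for each real $w$,
$$\begin{aligned}&\sqrt k\int_0^{\lfloor sk\rfloor/k}\psi\big(Q_n(t)-x(1+w/\sqrt k)\big)dt\\&\qquad=\int_0^s\psi'(t^{-\gamma}-x)\big[\gamma t^{-\gamma-1}W_n(t)-xw\big]dt+o_{\mathbb P}(1).\end{aligned}$$
The left-hand side decreases in $w$. Its root therefore differs by $o_{\mathbb P}(1)$ from that of the affine function on the right.

The identity $y\psi'(y)=r\psi(y)$ and (1) give $x\int_0^s\psi'(t^{-\gamma}-x)\,dt=\int_0^s\psi'(t^{-\gamma}-x)t^{-\gamma}dt$. Substituting $t=se^{-az}$, we obtain
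$$\sqrt k\log\frac{\widehat m_p(1-sk/n)}{cs^{-\gamma}U(n/k)}=\frac{\gamma}{sD(a)}\int_0^\infty K(z)W_n(se^{-az})\,dz+o_{\mathbb P}(1).$$

Let $\mathcal H=L^2((0,\infty),ae^{-av}dv)$. The correspondence $W_n(e^{-ay})\leftrightarrow\mathbf 1_{\{v>y\}}$ preserves inner products. Hence $\sqrt k(\widehat\gamma_n-\gamma)$ converges to $\mathcal N(0,\gamma^2\|\xi\|_{\mathcal H}^2)$, where $s_j=e^{-au_j}$ and
$$\xi=\sum_jw_j\xi_{u_j},\qquad\xi_u(v)=\frac{e^{au}}{D(a)}\int_0^{(v-u)_+}K(z)\,dz.$$

*Step 2: the closed span.* We use inner–outer factorisation, as in the prediction theory of Gaussian processes (Dym & McKean, 1976). The Laplace transform $\widetilde\xi(\zeta)=\int_0^\infty\xi(v)e^{-\zeta v}dv$ is a constant multiple of an isometry from the complexification of $\mathcal H$ onto the Hardy space $\mathbb H^2$ of $\operatorname{Re}\zeta>a/2$. We have
$$\widetilde\xi_u(\zeta)=e^{(a-\zeta)u}\frac{D(\zeta)}{\zeta D(a)},$$
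so the constraints in (3) read
$$\widetilde\xi(a)=0,\qquad-a^2\widetilde\xi\,'(a)=1.\tag{18}$$

By the Beurling–Lax theorem (Lax, 1959), the closed span of the functions $e^{-u\zeta}f(\zeta)$, $u\ge0$, for a nonzero $f\in\mathbb H^2$, is $\mathbb H^2$ multiplied by the inner factor of $f$. Since $a/2>r$, the function $D(\zeta)/\zeta$ is holomorphic across the boundary line. It also decays only polynomially along the real axis. It therefore has no singular inner factor, and its inner factor is the Blaschke product $\mathfrak B$ over its zeros. The factor belonging to a zero $\zeta$ has modulus $|a-\zeta|/|\zeta|$ at the point $a$, so
$$|\mathfrak B(a)|^2=I(p,\gamma).$$
This is positive because $D(a)>0$, and less than 1 by Proposition 1.

*Step 3: minimisation.* Elements of the closed span have the form $\widetilde\xi=\mathfrak B\widetilde\varphi$, with $\varphi$ arbitrary and $\|\xi\|_{\mathcal H}=\|\varphi\|_{\mathcal H}$. Conditions (18) become
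$$\langle\varphi,1\rangle=0,\qquad\langle\varphi,av-1\rangle=1/\mathfrak B(a).$$
The functions $1$ and $av-1$ are orthonormal in $\mathcal H$. The minimum of $\|\xi\|_{\mathcal H}^2$ is therefore $1/I(p,\gamma)$.

Approximate the minimiser by finite combinations of the $\xi_u$. Vanishing multiples of $\xi_0$ and $\xi_1$ restore (18) exactly, and taking real parts preserves (18) without increasing the norm. Hence $\gamma^2/I(p,\gamma)$ is the infimum over the class (3).

Finally, the factorisation of $D$ gives
$$\log I(p,\gamma)=2\log(rD(a))-\frac a\pi\int_{\mathbb R}\frac{\log|rD(a/2-i\omega)|}{\omega^2+a^2/4}\,d\omega.$$
By Lemma 2(iii) and dominated convergence, the right-hand side tends to $-2\log\sqrt2=-\log2$ as $r\to0$. ∎
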